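# Cointegration by Parts without Trimming: An Extreme Value Law and Sharp Detection of Short Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsample tests for cointegration minimize the Engle–Granger statistic over windows containing at least a fixed fraction $r_0$ of the $T$ observations. We remove this restriction. When $r_0\to0$ at any rate, including no trimming at all, the forward-infimum statistic of Kvist and Vera-Valdés (2026) has a Gumbel limit with explicit normalizing constants. The result allows serial correlation, endogenous regressors and data-dependent lags, and it requires four moments. We also give scale-calibrated forward, backward and doubly-flexible statistics with pivotal limits. Under exponential moments, their shortest window can be a power of $\log T$. The doubly-flexible statistic detects an episode of length $n$ with autoregressive root $e^{-c/n}$ down to the threshold $c=4\log(T/n)$. For an episode of unknown length at the start of the sample, the untrimmed forward statistic reaches $c=4\log\log T$. In the Gaussian model, no test improves either constant.

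## 1. Introduction

Integrated series may be tied together by a long-run relation for some time and wander apart otherwise. A natural way to find such an episode is to compute the Engle and Granger (1987) [EG] statistic on many windows and keep the smallest value. Kvist and Vera-Valdés (2026) [KV] study three statistics of this kind. Their windows start at the first observation [FIEG], end at the last one [BIEG], or have two free endpoints [GIEG]. The main theorem of KV states that, for fixed $r_0\in(0,1)$ and in the absence of cointegration,

$$
\mathit{FIEG}(r_0)\xrightarrow{d}\inf_{r\in[r_0,1]}\mathcal Q(0,r), \tag{1.1}
$$

where $\mathcal Q$ is the Brownian functional recalled in Section 3.

The trimming fraction has a real cost. The consistency theory of KV covers only episodes whose length is proportional to $T$. In their application, the window selected by GIEG is the shortest one allowed, and the rejection disappears when $r_0$ rises from $0.15$ to $0.20$. One cannot simply set $r_0=0$ in (1.1), since the limit is then $-\infty$.

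In this paper, we develop the theory for vanishing $r_0$. Our main theorem gives the limit law of $\mathit{FIEG}(r_0)$ for every sequence $r_0\to0$, down to $r_0=1/T$. We then calibrate all three searches by window length. Finally, we determine how much mean reversion an episode needs in order to be detectable, and show that the new tests attain this bound.

The scope of these results should be clear from the start. KV work under a functional central limit theorem, which carries no information about a stretch of $o(T)$ observations. We therefore make a more specific assumption, namely that the increments form a linear process. We treat the two deterministic specifications that KV tabulate.

Section 2 describes the statistics and earlier work, and Section 3 states the results. Section 4 discusses their use, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Methodology

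Let $z_t=(x_t^\top,y_t)^\top\in\mathbb R^D$, with $N\ge1$ regressors and $D=N+1$. The deterministic terms are $d(s)=1$ in Case c and $d(s)=(1,s)^\top$ in Case ct. We write $q$ for their number and set $k=N+q$.

On a window $I=(t_1,t_2]$ of $n=|I|$ observations, regress $y_t$ on $x_t$ and $d(t/T)$ by least squares. With the residuals, fit the Augmented Dickey–Fuller [ADF] regression

$$
\Delta\hat\varepsilon_t=\phi\,\hat\varepsilon_{t-1}+\sum_{j=1}^p\phi_j\Delta\hat\varepsilon_{t-j}+\text{error},\qquad t_1+p+2\le t\le t_2 .
$$

Let $\mathit{EG}(I)$ be the $t$-ratio of $\phi$, set to zero if it is undefined. For $1/T\le r_0<1$,

$$
\mathit{FIEG}(r_0)=\min_{\lfloor r_0T\rfloor\le n\le T}\mathit{EG}(0,n].
$$

Short windows offer many more opportunities for a spurious rejection than long ones. To balance the scales, we add a penalty that depends on the relative length $h=|I|/T$:

$$
\pi^F(h)=\pi^B(h)=\sqrt{2\log\log(e/h)},\qquad \pi^G(h)=\sqrt{2\log(1/h)} .
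$$

Let $\mathcal W^F$, $\mathcal W^B$ and $\mathcal W^G$ contain the subintervals of $[0,1]$ that start at $0$, end at $1$, or are unrestricted. For a minimum length $m_T$, the multiscale statistics are

$$
\mathit{MEG}^\bullet=\min\big\{\mathit{EG}(I)+\pi^\bullet(|I|/T):\ I/T\in\mathcal W^\bullet,\ |I|\ge m_T\big\},\qquad\bullet\in\{F,B,G\}.
$$

### 2.1. Relation to the Existing Literature

Three strands of work are relevant.

The first concerns subsample tests, and KV is the closest paper. Before it, Kim (2003) introduced inference on segmented cointegration, and Davidson and Monticini (2010) took extrema of residual-based statistics over subsamples; see also Martins and Rodrigues (2022). Univariate counterparts include Banerjee et al. (1992), Leybourne et al. (2007) and Phillips et al. (2015). To our knowledge, this literature contains neither a limit law for the untrimmed extremum nor a sharp detection threshold.

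The second concerns extremes of standardized statistics. It begins with Darling and Erdős (1956), and Davis et al. (1995) treat changes in stationary autoregressions. Those problems reduce to Gaussian or chi-square processes, whereas $\mathcal Q$ is neither. We use the likelihood-ratio mixtures of Robbins and Siegmund (1970), Lai and Siegmund (1977), and Siegmund and Yakir (2000). The new step is to mix over error-correction models and to account for the fact that the static regression does not maximize their likelihood. Our treatment of lags is a quantitative version of arguments in Berk (1974), Said and Dickey (1984), and Phillips and Ouliaris (1990).

The third concerns multiscale testing. We take the additive scale penalty, and the use of truncated likelihood ratios for lower bounds, from Dümbgen and Spokoiny (2001). Brutsche and Riepl (2026) develop a multiscale test for constant volatility. Arias-Castro et al. (2018) obtain minimax results for an autoregressive segment hidden in white noise. In our problem the background is integrated, and the mean-reverting combination has to be estimated in every window.

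## 3. Theoretical Results

We begin with the conditions on the data and the lag order.

**Assumption 3.1.**

(i) $\xi_t=\sum_{j\ge0}\Phi_j\eta_{t-j}$, where the $\eta_t\in\mathbb R^D$ are i.i.d. with mean zero, identity covariance and $E|\eta_t|^\kappa<\infty$ for some $\kappa\ge4$.

(ii) $\sum_j j\|\Phi_j\|<\infty$, and $\sum_j\Phi_je^{ij\lambda}$ is non-singular for every real $\lambda$.

(iii) For some $\gamma\in(0,1/6]$ and $C_1<\infty$, the lag order in every sufficiently long window satisfies $n^\gamma/C_1\le p\le C_1n^{1/3}$. Within this range it may depend on the data in any way. If $\Phi_j=0$ for all $j\ge1$, the lower bound is not required.

The null hypothesis is $H_0:\Delta z_t=\xi_t$, with a constant drift allowed in Case ct.

Next, we recall the limiting functional. For a continuous path $w:[0,1]\to\mathbb R^D$, let $w^\perp$ be its residual after $L^2$-projection on $d$. With $e_D$ the last unit vector, put

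$$
M=\int_0^1w^\perp w^{\perp\top},\qquad u=\frac{M^{-1}e_D}{|M^{-1}e_D|},\qquad X=u^\top w^\perp,\qquad 
\mathcal Q(w)=\frac{X(1)^2-X(0)^2-1}{2(\int_0^1X^2)^{1/2}}. \tag{3.1}
$$

Let $W$ be a standard Brownian motion in $\mathbb R^D$. For an interval $I$ with endpoints $t_1<t_2$, define $W_I(s)=|I|^{-1/2}\{W(t_1+s|I|)-W(t_1)\}$ and $\mathcal Q(I)=\mathcal Q(t_1,t_2)=\mathcal Q(W_I)$. This is the pivotal form of the functional in (1.1).

The main theorem involves one constant. Let $V$ be a standard Brownian motion in $\mathbb R^N$, and let $\psi=(V^\top,d^\top)^\top$ and $\Gamma=\int_0^1\psi\psi^\top$. For $b\in\mathbb R^N$ and $\mu\in\mathbb R^q$, with $\mu_2=0$ in Case c, set

$$
g=\mu_1\psi(0)+\mu_2\int_0^1\psi+\frac{1+\mu_1^2}{2}\binom b0
$$

and

$$
H=\frac{2^k}{(2\pi)^{(k+1)/2}}\int_{\mathbb R^N}\int_{\mathbb R^q}
\frac{E\big[(\det\Gamma)^{1/2}\exp(-\tfrac12g^\top\Gamma^{-1}g)\big]}{(1+\mu_1^2)^{k+1}(1+|b|^2)^{(N+1)/2}}\,d\mu\,db. \tag{3.2}
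$$

The constant depends only on $N$ and the deterministic case. Lemma A.5 shows that $0<H<\infty$.

**Theorem 3.1 (Forward infimum with arbitrary trimming).** *Let Assumption 3.1 and $H_0$ hold, and let $r_0=r_0(T)\in[1/T,1)$.*

*(i) If $r_0\to r_*\in(0,1)$, then $\mathit{FIEG}(r_0)\xrightarrow{d}\inf_{r\in[r_*,1]}\mathcal Q(0,r)$.*

*(ii) If $r_0\to0$, put $a_T=\sqrt{2\log\log(1/r_0)}$ and $b_T=a_T^2+(2k+1)\log a_T+\log H$. Then, for every real $s$,*

$$
P\big(-a_T\,\mathit{FIEG}(r_0)-b_T\le s\big)\to\exp(-e^{-s}).
$$

Part (i) is the conclusion of KV, here with data-dependent lags. Part (ii) is the new regime. It shows in particular that the untrimmed statistic behaves like $-\sqrt{2\log\log T}$. Each additional regressor, stochastic or deterministic, adds $2\log a_T$ to the centering and changes $H$.

The passage from the data to Brownian motion rests on the next result. Define $m_T^*=T^{18/(5\kappa)}$. If $Ee^{\lambda|\eta_t|}<\infty$ for some $\lambda>0$, define instead $m_T^*=(\log T)^{15/\gamma}$.

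**Proposition 3.1 (Approximation across scales).** *Under Assumption 3.1 and $H_0$, the data and $W$ can be constructed on one probability space so that, almost surely for all large $T$,*

$$
|\mathit{EG}(I)-\mathcal Q(I)|\le C|I|^{-\gamma/14}
$$

*for all windows $I\subset(0,T]$ with $|I|\ge m_T^*$ and all admissible lag orders. Here $C$ is non-random.*

**Theorem 3.2 (Multiscale statistics).** *Let Assumption 3.1 and $H_0$ hold, and let $m_T^*\le m_T=o(T)$. For $\bullet\in\{F,B,G\}$,*

$$
\mathit{MEG}^\bullet\xrightarrow{d}\mathcal M^\bullet:=\inf_{I\in\mathcal W^\bullet}\{\mathcal Q(I)+\pi^\bullet(|I|)\},
$$

*and $\mathcal M^\bullet$ is almost surely finite.*

These limits involve neither nuisance parameters nor the minimum window length. To study power, we need a model for an episode.

**Definition 3.1 (Episode).** Let $y_t=\beta^\top x_t+\varepsilon_t$, up to terms in the span of $d$, and let $\xi_t=(\xi_{x,t}^\top,\xi_{\varepsilon,t})^\top$ satisfy Assumption 3.1. There is an *episode of strength* $c\in(0,\infty]$ on $I=(t_1,t_1+n]$ if $\Delta x_t=\xi_{x,t}$ for all $t$, $\Delta\varepsilon_t=\xi_{\varepsilon,t}$ for $t\notin I$, and

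$$
\varepsilon_t-\varepsilon_{t_1}=e^{-c/n}(\varepsilon_{t-1}-\varepsilon_{t_1})+\xi_{\varepsilon,t},\qquad t\in I.
$$

The case $c=\infty$ is ordinary cointegration on $I$, with a general stationary error. A finite $c$ gives slow error correction, and $c=0$ would give the null.

**Theorem 3.3 (Sharp detection).** *Let Assumption 3.1 hold, let $m_T^*\le m_T=o(T)$, and fix $\epsilon\in(0,1)$.*

*(i) Suppose that $n\ge m_T$, and that either $c=\infty$, or $c\to\infty$ with $c=o(n^{\gamma/14})$.*

- *If $I/T\in\mathcal W^\bullet$ and $c\ge(2+\epsilon)\pi^\bullet(n/T)^2$, then $\mathit{MEG}^\bullet\xrightarrow{p}-\infty$.*
- *If $I=(0,n]$, $r_0\to0$, $n\ge r_0T$ and $c\ge(4+\epsilon)\log\log T$, then $-a_T\mathit{FIEG}(r_0)-b_T\xrightarrow{p}\infty$.*

*(ii) Suppose that the $\xi_t$ are i.i.d. standard normal and $\beta$ is known. For every sequence of tests of asymptotic level $\alpha$, the minimum power is at most $\alpha+o(1)$ over each of the following classes:*

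- *episodes of given length $n$, with $m_T^*\le n=o(T)$, given strength $c\le(4-\epsilon)\log(T/n)$, and unknown position;*
- *episodes $(0,n]$ of given strength $c\le(4-\epsilon)\log\log T$ and unknown length $n\in[T^{9/10},T]$.*

*(iii) If $n\le T^{5/6}$ and $c=O(\log T)$, then FIEG, BIEG and GIEG with fixed $r_0$ have the same limits under the episode as under $H_0$.*

The range in (i) includes every diverging $c=O(\log T)$. Hence $\mathit{MEG}^G$ attains the threshold $4\log(T/n)$, and the untrimmed FIEG attains $4\log\log T$. Neither test needs to know $\beta$, $n$, $c$ or the short-run dynamics. By (iii), the fixed-trimming tests have no asymptotic power against short episodes of this strength.

## 4. Practical Guide: Using the Tests

By Theorem 3.1(ii), the test that rejects when

$$
\mathit{FIEG}(r_0)<-\frac{b_T-\log\{-\log(1-\alpha)\}}{a_T}
$$

has asymptotic size $\alpha$. One evaluation of (3.2) serves for all levels and all vanishing trimming fractions.

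When the position of the episode is unknown, $\mathit{MEG}^G$ is the appropriate statistic. Choose $q_\alpha$ with $P(\mathcal M^G\le q_\alpha)\le\alpha$, and flag every window with $|I|\ge m_T$ and $\mathit{EG}(I)+\pi^G(|I|/T)\le q_\alpha$. The statistic $\mathit{EG}(I)$ at a given lag order depends only on the increments inside $I$. On windows that meet no episode, it therefore agrees with its null version. It follows from Proposition 3.1 and Theorem 3.2 that, with asymptotic probability at least $1-\alpha$, every flagged window meets an episode. This holds for any number of episodes, so no repeated testing on leftover segments is needed.

## 5. Conclusion

Subsample cointegration tests do not need a fixed trimming fraction. The forward statistic has an extreme value limit without any trimming, and the calibrated statistics have pivotal limits over a wide range of scales. The forward and doubly-flexible tests reach the Gaussian detection thresholds.

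Three limitations remain. First, the results are asymptotic and we report no simulations. Convergence to extreme value laws is often slow, so simulated critical values may be preferable in small samples. Second, the exponents in $m_T^*$ are not optimized. Third, we obtain the extreme value law only for the forward search. For the other two searches, our limit theory concerns the calibrated statistics.

## Appendix A. Limiting Objects, Lemmas, and Proof of the Main Theorem

Lemmas A.1–A.3 control $\mathcal Q$ up to polynomial factors, and Lemma A.4 describes it under strong mean reversion. Lemma A.5, the central step, gives the exact probability of a high crossing. Lemma A.6 reduces the ADF statistic to $\mathcal Q$.

Throughout, $C$ is a finite constant that may change from line to line. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_t$ for the norm of $L^2[0,t]$.

### A.1. The Limiting Objects

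Write $Z(t)=-\mathcal Q(0,t)$. By Brownian scaling, the process $Z(\lambda\,\cdot)$ has the law of $Z$ for every $\lambda>0$. Let $\hat X=\hat u^\top W+\hat\mu^\top d$ be the residual from regressing $W_D$ on $W_1,\dots,W_N,d$ over $[0,t]$, scaled so that $|\hat u|=1$ and $\hat u_D>0$. Then

$$
Z(t)=\frac{t+\hat X(0)^2-\hat X(t)^2}{2\|\hat X\|_t}.
$$

Let $\zeta=(W^\top,d^\top)^\top\in\mathbb R^{k+1}$, $G_t=\int_0^t\zeta\zeta^\top$ and $Y_t=\int_0^t\zeta\,dW^\top$. For $v=(\omega,\nu)\in\mathbb R^D\times\mathbb R^q$, put $F_v=v^\top\zeta$, with $\nu_2=0$ in Case c. For $\omega\ne0$, Itô's formula gives

$$
f_t(v):=-\frac{v^\top Y_t\omega}{|\omega|}
=\frac1{|\omega|}\Big\{\frac{t|\omega|^2+F_v(0)^2-F_v(t)^2}{2}+\nu_2\int_0^tF_v\Big\}. \tag{A.1}
$$

By continuity this holds for all $v$ simultaneously. Since $\int_0^t\hat X=0$, we have $Z(t)=f_t(\hat u,\hat\mu)/\|\hat X\|_t$. The Cauchy–Schwarz inequality then yields

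$$
|Z(t)|\le\|G_t^{-1/2}Y_t\|. \tag{A.2}
$$

We also use the Gaussian mixture inequality (de la Peña et al., 2009). If $B$ is a standard Brownian motion in $\mathbb R^D$ and $\zeta$ is continuous and adapted, then for $\lambda,y>0$,

$$
P\Big(\exists t:\ \Big\|(G_t+\lambda I)^{-1/2}\int_0^t\zeta\,dB^\top\Big\|^2\ge2y+D\log\det(I+G_t/\lambda)\Big)\le e^{-y}. \tag{A.3}
$$

It follows by averaging the exponential supermartingales of $\int\zeta\,dB^\top$ over independent $N(0,1/\lambda)$ coefficients and applying Ville's inequality.

Finally, for $L\ge1$, call a path $w$ on $[0,1]$ with $w(0)=0$ *$L$-regular* if

$$
|w(s)-w(s')|\le\sqrt L\,|s-s'|^{1/3}\ \text{ for all }s,s',\qquad\lambda_{\min}(M)\ge1/L,
$$

with $M$ as in (3.1).

### A.2. Supporting Lemmas

**Lemma A.1 (Regularity).** *With probability at least $1-Ce^{-L/C}$, the path $W_I$ is $L$-regular for every $I\subset[0,4]$ with $|I|\ge1$.*

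*Proof.* The Hölder bound follows from Fernique's theorem. For the eigenvalue, note that $\min_\mu\int_I(u^\top W+\mu^\top d)^2$ increases with $I$. It is therefore enough to bound it from below on the eight intervals $[i/2,(i+1)/2]$.

For a fixed unit vector $u$, this quantity is a weighted sum of independent $\chi^2_1$ variables. The projection removes at most two dimensions, so by eigenvalue interlacing the $j$th weight is at least $1/(Cj^2)$. The probability that the sum is below $\delta$ is thus at most $P(\chi^2_m\le C\delta m^2)$ for every $m$. Taking $m=\lfloor1/(2C\delta)\rfloor$ gives a bound of the form $Ce^{-1/(C\delta)}$.

Apply this with $\delta=32/L$ on a net of the unit sphere of mesh $1/(CL^2)$. The net has polynomially many points. On the Hölder event the quadratic form is $CL$-Lipschitz in $u$, which extends the bound to the whole sphere. ∎

**Lemma A.2 (Perturbation).** *Let $w$ be $L$-regular. In (3.1), replace $w^\perp$ by a measurable path within uniform distance $\delta\le1/(CL^3)$ of it. Then $X$ changes by at most $CL^2\delta$ uniformly, and $\mathcal Q$ by at most $CL^4\delta$.*

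*Proof.* Since $\sup|w^\perp|\le C\sqrt L$, the matrix $M$ changes by at most $C\sqrt L\delta$. The relative change in $M^{-1}e_D$, and hence the change in $u$, is at most $CL^{3/2}\delta$. This gives the bound for $X$.

The numerator of $\mathcal Q$ is $O(L)$ and changes by $O(L^{5/2}\delta)$. The factor $1/\|X\|_1$ is at most $\sqrt L$ and changes by $O(L^3\delta)$. ∎

**Lemma A.3 (Maximal inequality).** *For $x\ge1$,*

$$
P\Big(\sup_{I\subset[0,4],\,|I|\ge1}|\mathcal Q(I)|\ge x\Big)\le Cx^Ce^{-x^2/2}.
$$

*Proof.* We may assume that $x$ is large. Take $L=C_0x^2$, with $C_0$ chosen so that the event of Lemma A.1 fails with probability $O(e^{-x^2})$.

On that event, $\|G_1\|\le CL$ and $\det G_1\ge L^{-D}/C$. The eigenvalues of $G_1$ therefore lie in $[x^{-C},x^C]$. With $\lambda=x^{-C-2}$, the event $|Z(1)|\ge x$ and (A.2) imply $\|(G_1+\lambda I)^{-1/2}Y_1\|^2\ge x^2-1$. Now (A.3) gives the claimed bound for a single window.

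By Lemma A.2, moving the endpoints outward to a grid of mesh of order $x^{-31}$ changes $\mathcal Q$ by at most $CL^{9/2}x^{-31/3}\le1/x$. A union bound over the grid, at level $x-1/x$, completes the proof. ∎

We next replace Brownian motion by an error-correction process. Let $\theta>0$, $|u|=1$, $\mu\in\mathbb R^q$, and let $\alpha\in\mathbb R^D$ satisfy $u^\top\alpha=1$. Consider

$$
dW=-\theta\alpha X\,ds+dB,\qquad W(0)=0,\qquad X=u^\top W+\mu^\top d. \tag{A.4}
$$

With $B_u=u^\top B$, we have $dX=(\mu_2-\theta X)\,ds+dB_u$. Hence

$$
\begin{aligned}
X(s)&=\mu_1e^{-\theta s}+\mu_2(1-e^{-\theta s})/\theta+U(s),\\
W&=\bar W+\alpha X,\qquad\bar W=(I-\alpha u^\top)B-\alpha\mu^\top d,
\end{aligned} \tag{A.5}
$$

where $U(s)=B_u(s)-\int_0^\infty\theta e^{-\theta r}B_u((s-r)_+)\,dr$. On $[0,2]$, the supremum and the Hölder constant of $U$ are at most twice those of $B_u$. Moreover, $\theta\int_0^sU=B_u(s)-U(s)$, and $\sup|U|\to0$ almost surely as $\theta\to\infty$.

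**Lemma A.4 (Strong mean reversion).** *Fix $(u,\mu,\alpha)$ with $u_D>0$, and compute $Z$, $\hat X$, $\hat u$ and $\hat\mu$ from the solution of (A.4). As $\theta\to\infty$, uniformly in $t\in[1,2]$, we have $(\hat u,\hat\mu)=(u,\mu)+O_p(1/\theta)$ and, in probability,*

$$
X(t)\to0,\qquad\theta\|X\|_t^2\to\frac{t+\mu_1^2}2,\qquad\frac{Z(t)}{\sqrt\theta}\to\Big(\frac{t+\mu_1^2}2\Big)^{1/2},\qquad\frac{Z(t)}{\theta\|\hat X\|_t}\to1 .
$$

*If $\mu=0$ and $L/\theta\to\infty$, then $W$ is $L$-regular on $[0,1]$ with probability tending to one.*

*Proof.* By (A.5), $\sup_{[0,2]}|X|=O_p(1)$, $\sup_{[1,2]}|X|\to0$ and $E\|X\|_2^2=O(1/\theta)$. The second limit follows from

$$
2\theta\|X\|_t^2=t+\mu_1^2-X(t)^2+2\mu_2\int_0^tX+2\int_0^tX\,dB_u .
$$

For any component $\varphi$ of $(B,d)$, integration by parts gives

$$
\theta\int_0^t\varphi X=\int_0^t\varphi\,(\mu_2\,ds+dB_u)-[\varphi X]_0^t+\int_0^tX\,d\varphi+\langle\varphi,B_u\rangle_t=O_p(1)
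$$

uniformly in $t$. The inner products of $X$ with the regressors $(W_1,\dots,W_N,d)$ are therefore $O_p(1/\theta)$.

The Gram matrix of these regressors converges to that of $(\bar W_1,\dots,\bar W_N,d)$. The limit is non-singular. Indeed, $(I-\alpha u^\top)B$ is a non-degenerate Brownian motion in $u^\perp$, and projection on the first $N$ coordinates is injective on $u^\perp$ because $u_D\ne0$.

Thus the regression coefficients of $X$ on the regressors are $O_p(1/\theta)$. The residual of $X$ is $u_D$ times that of $W_D$. This gives the statement about $(\hat u,\hat\mu)$ and shows that $\sup|\hat X-X|=O_p(1/\theta)$. The two limits for $Z$ follow.

For $\mu=0$, the Hölder constant of $W$ is $O_p(1)$. The leading $N\times N$ block of $M$ has a non-singular limit, and its Schur complement is $\|\hat X\|_1^2/\hat u_D^2$. Hence $1/\lambda_{\min}(M)=O_p(\theta)$. ∎

**Lemma A.5 (Exact crossing probability).** *We have $0<H<\infty$. Put $\Psi(x)=x^{2k+1}e^{-x^2/2}$ and $\tau=\inf\{t\ge t_0:Z(t)\ge x\}$. As $x\to\infty$, $P(Z(1)\ge x)=O(\Psi(x))$ and, uniformly in $t_0\in[2^{-2x},1]$,*

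$$
P(1<\tau\le2)=\{H\log2+o(1)\}\Psi(x).
$$

*Proof.* To obtain uniformity, we argue along an arbitrary sequence of pairs $(x,t_0)$ with $x\to\infty$. There are five steps.

*Step 1. Change of measure.* Write $v=\theta(u,\mu)$ with $\theta>0$ and $|u|=1$, so that $dv=\theta^k\,d\theta\,du\,d\mu$, where $du$ is surface measure. Let $P_v$ be the law of (A.4) with $\alpha=u$. By Girsanov's theorem, its log-density on $\mathcal F_t$ is

$$
\ell_t(v)=f_t(v)-\tfrac12v^\top G_tv .
$$

Let $\sigma\in[1,2]$ be a stopping time and $A\in\mathcal F_\sigma$. Let $\mathcal N$ be an $\mathcal F_\sigma$-measurable set that is bounded and has positive volume on $A$. Tonelli's theorem gives

$$
P(A)=\int E_v\Big[\frac{1_A\,1\{v\in\mathcal N\}}{\Lambda(\mathcal N)}\Big]dv,\qquad\Lambda(\mathcal N)=\int_{\mathcal N}e^{\ell_\sigma(v')}\,dv'. \tag{A.6}
$$

We drop the time index $\sigma$. On $\{Z\ge x\}$, put $\hat\theta=Z/\|\hat X\|_\sigma$ and $\hat v=\hat\theta(\hat u,\hat\mu)$, so that $f(\hat v)=\hat v^\top G\hat v=Z^2$. Let $K=1+\sup_{[0,\sigma]}|W|$, and note that $|\hat\mu|\le CK$.

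The function $f$ is homogeneous of degree one. The braces in (A.1) enclose a quadratic form in $v$ with coefficients $O(K^2)$. The Hessian of $f$ is therefore $O(K^4/\hat\theta)$ on the region $|\omega|\ge\hat\theta/2$, $|v|\le CK\hat\theta$. For $|\rho|\le1/4$ and $|h|\le\hat\theta/4$, it follows that

$$
\ell\big((1+\rho)\hat v+h\big)=\frac{(1-\rho^2)Z^2}{2}+\{\nabla f(\hat v)-(1+\rho)G\hat v\}^\top h-\frac{h^\top Gh}2+O\Big(\frac{K^4|h|^2}{\hat\theta}\Big). \tag{A.7}
$$

*Step 2. An upper bound and tightness.* Let $\mathcal R$ be the event that $x\le Z(\sigma)\le2x$ and $W_{[0,\sigma]}$ is $C_0x^2$-regular. By Lemmas A.1 and A.3, the event $\{Z(\sigma)\ge x\}\setminus\mathcal R$ has probability $O(e^{-x^2})$. On $\mathcal R$, we have $1/C\le\hat\theta\le Cx^2$. For a sufficiently large constant $C_2$, define

$$
\mathcal N_1=\big\{(1+\rho)\hat v+h:\ |\rho|\le1/Z,\ |h|\le1/(C_2K^2),\ h\perp(\hat u,0)\big\}.
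$$

The volume element is $\hat\theta\,d\rho\,dh$. On this set, the last two terms in (A.7) are bounded. Pairing $h$ with $-h$ replaces the exponential of the linear term by a hyperbolic cosine, which is at least one. Hence, on $\mathcal R$,

$$
\Lambda(\mathcal N_1)\ge\frac{\hat\theta\,e^{x^2/2}}{CxK^{2k}}. \tag{A.8}
$$

Now work under $P_v$, on the event $\mathcal R\cap\{v\in\mathcal N_1\}$. There $\theta/\hat\theta\in[1/2,2]$. Since $\hat X$ is orthogonal to $d$, we also have $|\int_0^\sigma\theta X(s)d(s)\,ds|\le C$. With $B^*=1+\sup_{[0,2]}|B|$, (A.5) and the identity for $\theta\int U$ give

$$
\Big|\mu_1\int_0^\sigma\theta e^{-\theta s}d(s)\,ds+\mu_2\int_0^\sigma(1-e^{-\theta s})d(s)\,ds\Big|\le CB^* .
$$

Because $\theta\ge1/C$, the weights $\theta e^{-\theta s}$ and $1-e^{-\theta s}$ both have total mass in $[1/C,2]$. The center of mass of the first is at most $\sigma/2-1/C$, and that of the second is at least $\sigma/2$. The linear map acting on $\mu$ therefore has a bounded inverse. Thus $|\mu|\le CB^*$, and (A.5) gives $K\le CB^*$.

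Substituting into (A.6) and integrating over $\mu$ and $u$,

$$
P(\mathcal R)\le Cxe^{-x^2/2}\int_0^{Cx^2}\theta^{k-1}d\theta\;E(B^*)^{2k+q}\le C\Psi(x). \tag{A.9}
$$

The choice $\sigma=1$ proves the bound for $P(Z(1)\ge x)$.

From now on, let $\sigma=(\tau\vee1)\wedge2$ and $A=\{1<\tau\le2\}$. By continuity, $Z(\sigma)=x$ on $A$. Put $A_m=A\cap\mathcal R\cap\{K\le m,\ \hat\theta\ge x^2/m\}$. Restricting (A.9) to $K>m$ inserts the factor $1\{CB^*>m\}$ in the expectation. Restricting it to $\hat\theta<x^2/m$ lowers the upper limit of integration to $2x^2/m$. Therefore

$$
\lim_{m\to\infty}\limsup_{x\to\infty}P(A\setminus A_m)/\Psi(x)=0. \tag{A.10}
$$

*Step 3. The crossing time under $P_v$.* Fix $y>0$, $\mu$, and $u$ with $u_D\ne0$. Put $\theta=yx^2$ and $t_*=2/y-\mu_1^2$. Realize all the laws $P_v$ with the same $B$. Since $P_{-v}=P_v$, Lemma A.4 applies for either sign of $u_D$ and gives

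$$
Z(t)/x\to\{y(t+\mu_1^2)/2\}^{1/2}\quad\text{uniformly on }[1,2].
$$

Hence $P_v(A)\to0$ if $t_*\notin[1,2]$.

If $1<t_*<2$, we must exclude a crossing before time $1$. Let $\tilde Y_t=\int_0^t\zeta\,dB^\top$, so that $Y_t=\tilde Y_t-G_tvu^\top$. By (A.2), for $t\le1$,

$$
Z(t)\le\theta\|X\|_1+\|G_t^{-1/2}\tilde Y_t\| .
$$

The first term divided by $x$ tends to $\{y(1+\mu_1^2)/2\}^{1/2}<1$.

For the second term, let $\underline t=2^{-2x}$ and $\lambda=\underline t^4$. Under $P$, scaling shows that $\lambda_{\min}(G_{\underline t})$ is stochastically at least $\underline t^3\lambda_{\min}(G_1)$. The Kullback–Leibler divergence of $P$ from $P_v$ on $\mathcal F_{\underline t}$ is $O(\theta^2\underline t)\to0$. So, with $P_v$-probability tending to one, $G_t\ge\lambda I$ for all $t\ge\underline t$. Now (A.3) gives

$$
\sup_{\underline t\le t\le1}\|G_t^{-1/2}\tilde Y_t\|^2\le2D\log\det(I+G_1/\lambda)+O_p(1)=O_p(x).
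$$

Consequently $\tau\to t_*$ in probability, and $P_v(A)\to1$.

*Step 4. The limit of the mixture.* Take $\mathcal N=\mathcal N_1\cup\mathcal N_2$, where

$$
\mathcal N_2=\{(1+\rho)\hat v+h:\ |\rho|\le1/4,\ |h|\le\sqrt x,\ h_D=0\}.
$$

Keep $1<t_*<2$. If $u_D<0$, then $\hat u\to-u$, so $P_v(A\cap\{v\in\mathcal N\})\to0$. Suppose that $u_D>0$. Lemma A.4 gives $\hat\theta/\theta\to1$ and $v=(\theta/\hat\theta)\hat v+O_p(1)$, while $K=O_p(1)$. Hence $v\in\mathcal N_2$ and $\mathcal N_1\subset\mathcal N_2$ with probability tending to one.

On $\mathcal N_2$, the volume element is $\hat\theta\hat u_D\,d\rho\,dh$. The normal equations give $h^\top G\hat v=0$, and the remainder in (A.7) is $O_p(1/x)$. Integrating over $\rho$,

$$
\Lambda(\mathcal N)=\{1+o_p(1)\}\,e^{x^2/2}\frac{\sqrt{2\pi}}{x}\,\theta u_D\int_{h_D=0,\ |h|\le\sqrt x}\exp\big\{\nabla f(\hat v)^\top h-\tfrac12h^\top Gh\big\}\,dh. \tag{A.11}
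$$

Write $h=(h_\omega,h_\nu)$, $t=t_*$ and $\bar F_h=h_\omega^\top\bar W+h_\nu^\top d$. Then $h^\top Gh\to\int_0^t\bar F_h^2$. Differentiating (A.1) at $(\hat u,\hat\mu)$ gives

$$
\nabla f(\hat v)^\top h=\hat u^\top h_\omega\{\sigma-f(\hat u,\hat\mu)\}+\hat X(0)F_h(0)-\hat X(\sigma)F_h(\sigma)+\hat\mu_2\int_0^\sigma F_h .
$$

Here $f(\hat u,\hat\mu)\to(t+\mu_1^2)/2$, $\hat X(0)\to\mu_1$ and $\hat X(\sigma)\to0$. Also $F_h(0)=\bar F_h(0)+\mu_1u^\top h_\omega$. Therefore

$$
\nabla f(\hat v)^\top h\to\frac{t+\mu_1^2}{2}\,u^\top h_\omega+\mu_1\bar F_h(0)+\mu_2\int_0^t\bar F_h .
$$

Write $u=(u_x,u_D)$ and $h_\omega=(h_x,0)$, and put $b=u_x/u_D$ and $R=(I-u_xu_x^\top)^{1/2}$. Then $\det R=u_D$ and $Rb=u_x$. The first $N$ coordinates of $(I-uu^\top)B$ equal $RV$ for a standard Brownian motion $V$.

Substitute $\tilde h=(Rh_x,\ h_\nu-(u^\top h_\omega)\mu)$. This gives $d\tilde h=u_D\,dh$, $\bar F_h=\tilde h^\top\psi$ and $u^\top h_\omega=(b^\top,0)\tilde h$. Evaluating the Gaussian integral in (A.11), we obtain

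$$
\frac{\theta e^{x^2/2}}{x\Lambda(\mathcal N)}\xrightarrow{p}\Xi:=\frac{(\det\Gamma_t)^{1/2}}{(2\pi)^{(k+1)/2}}\exp\big(-\tfrac12g_t^\top\Gamma_t^{-1}g_t\big),
$$

where $\Gamma_t=\int_0^t\psi\psi^\top$ and $g_t=\mu_1\psi(0)+\mu_2\int_0^t\psi+\frac12(t+\mu_1^2)\binom b0$.

*Step 5. Integration.* By (A.6),

$$
\frac{P(A)}{\Psi(x)}=\iiint E_v\Big[1_A1\{v\in\mathcal N\}\frac{\theta e^{x^2/2}}{x\Lambda(\mathcal N)}\Big]y^{k-1}\,dy\,du\,d\mu .
$$

By Fatou's lemma and Steps 3 and 4, the lower limit is at least

$$
\iiint_{u_D>0,\ 1<t_*<2}E[\Xi]\,y^{k-1}\,dy\,du\,d\mu. \tag{A.12}
$$

This integral is positive, and it is finite by (A.9).

With $A_m$ in place of $A$, the variable inside the expectation is bounded by (A.8). For large $x$, it vanishes unless $1/(2m)\le y\le C$ and $|\mu|\le Cm$. The reverse Fatou lemma shows that the upper limit of $P(A_m)/\Psi(x)$ is at most (A.12). By (A.10), $P(A)/\Psi(x)$ converges to (A.12).

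To evaluate the limit, use

$$
du=(1+|b|^2)^{-(N+1)/2}\,db,\qquad y^{k-1}|dy|=2^k(t+\mu_1^2)^{-k-1}\,dt ,
$$

and replace $(\mu_1,\mu_2)$ by $(t^{1/2}\mu_1,t^{-1/2}\mu_2)$. Brownian scaling turns $g_t^\top\Gamma_t^{-1}g_t$ into $g^\top\Gamma^{-1}g$. It turns $\det\Gamma_t$ into $t^{2N+1}\det\Gamma$ in Case c and into $t^{2N+4}\det\Gamma$ in Case ct. In both cases the powers of $t$ combine to $1/t$. Hence (A.12) equals $H\int_1^2dt/t=H\log2$. ∎

We now turn to the data. The statistic $\mathit{EG}(I)$ is unchanged if terms in the span of $d$ are added to $z_t$, or if $z_t$ is multiplied by a non-singular lower triangular matrix. We may therefore assume that there is no drift and that $\Sigma_h=E\xi_t\xi_{t-h}^\top$ satisfies $\sum_h\Sigma_h=I$. The next lemma is deterministic.

**Lemma A.6 (Reduction of the ADF statistic).** *Let $L=n^{\gamma/14}$, let $p$ satisfy Assumption 3.1(iii), and put $\delta=L^{-6}/(p+1)$. Suppose that $z_1,\dots,z_n$ and a path $w$ satisfy:*

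*(a) $w$ is $L$-regular;*

*(b) $\max_t|n^{-1/2}z_t-w(t/n)|\le L^{-6}$;*

*(c) $\|n^{-1}\sum_{t=p+2}^n\Delta z_{t-i}\Delta z_{t-j}^\top-\Sigma_{j-i}\|\le\delta$ for $0\le i,j\le p$.*

*Then $|\mathit{EG}(0,n]-\mathcal Q(w)|\le C/L$, provided $n\ge C$.*

*Proof.* We use repeatedly that $L^7\le n^{1/12}$ and $p\le Cn^{1/3}$.

*Step 1. The residuals.* Scale the residuals so that their coefficient vector $\hat u$ on $z_t$ has unit length, and call them $e_t$. Let $X$ be given by (3.1). The detrended data, divided by $\sqrt n$ and viewed as a step function, are within $CL^{-6}$ of $w^\perp$. Lemma A.2 and the Hölder bound give $|n^{-1/2}e_t-X(s)|\le CL^{-4}$ whenever $|ns-t|\le p+2$. For such $s$ and $t$,

$$
\frac{e_t^2}n=X(s)^2+O(L^{-7/2}),\qquad\text{and}\qquad\frac1{n^2}\sum_{t=p+2}^ne_{t-1}^2=\|X\|_1^2+O(L^{-7/2}). \tag{A.13}
$$

The fitted trend slope and the sample means of the $\Delta z_{t-i}$ are $O(\sqrt{L/n})$. So (c) yields

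$$
\hat R_{ij}:=\frac1n\sum_{t=p+2}^n\Delta e_{t-i}\Delta e_{t-j}=r_{i-j}+O(\delta),\qquad r_h=\hat u^\top\Sigma_h\hat u,\qquad\sum_hr_h=1.
$$

*Step 2. The autoregressive fit.* The function $r(\lambda)=\sum_hr_he^{ih\lambda}$ takes values in $[1/C,C]$. It depends continuously on $\hat u$ as an element of the Banach algebra with norm $\sum_h(1+|h|)|r_h|$. By the Wiener–Lévy theorem and continuity of the functional calculus, the same is true of $\log r=\sum_hl_he^{ih\lambda}$ and of

$$
\sum_{j\ge0}a_je^{ij\lambda}:=\exp\Big(-\sum_{h\ge1}l_he^{ih\lambda}\Big).
$$

Put $\varsigma^2=e^{l_0}\in[1/C,C]$. Compactness of the unit sphere and the factorization $r=\varsigma^2/|\sum_ja_je^{ij\lambda}|^2$ give

$$
\sum_jj|a_j|\le C,\qquad\sum_ja_j=\varsigma,\qquad\sum_ja_jr_{i-j}=\varsigma^21\{i=0\}\quad(i\ge0). \tag{A.14}
$$

Let $\hat a=(1,\hat a_1,\dots,\hat a_p)$ minimize $\hat a^\top\hat R\hat a$, and set $\hat a_j=0$ for $j>p$. The eigenvalues of $\hat R$ lie in $[1/C,C]$, because $(p+1)\delta\to0$. By (A.14), coordinates $1,\dots,p$ of $\hat R(a_0,\dots,a_p)^\top$ form a vector of Euclidean norm $O(\sqrt p\,\delta+1/p)$. The same coordinates of $\hat R\hat a$ vanish. Hence

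$$
\sum_j|\hat a_j-a_j|\le C(p\delta+p^{-1/2})\le CL^{-6},\qquad\hat a^\top\hat R\hat a=\varsigma^2+O(L^{-6}). \tag{A.15}
$$

If $\xi_t$ is white noise, then $a_j=0$ for $j\ge1$ and the terms $1/p$ and $p^{-1/2}$ are absent. No lower bound on $p$ is then needed.

*Step 3. The $t$-ratio.* Let $b_j=n^{-1}\sum_{t=p+2}^ne_{t-1}\Delta e_{t-j}$. Summation by parts gives

$$
b_0=\frac{e_n^2-e_{p+1}^2}{2n}-\frac{\hat R_{00}}2,\qquad b_j=\frac{e_{n-j}^2-e_{p+1-j}^2}{2n}+\frac{\hat R_{jj}}2+\sum_{i=1}^{j-1}\hat R_{ij}\quad(1\le j\le p).
$$

Put $\Theta=\{X(1)^2-X(0)^2-1\}/2=O(L)$. By (A.13),

$$
b_j=\Theta+\sum_{i\ge1}r_{i-j}+O(L^{-7/2}),\qquad0\le j\le p.
$$

The middle term is bounded in $j$, and (A.14) gives $\sum_ja_j\sum_{i\ge1}r_{i-j}=0$. By (A.15),

$$
\mathsf N:=\sum_{j=0}^p\hat a_jb_j=\varsigma\Theta+O(L^{-7/2}).
$$

Let $n^2\mathsf D$ be the residual sum of squares from regressing $e_{t-1}$ on the lagged differences. Since $|b_j|\le CL$, we have $\mathsf D=\|X\|_1^2+O(L^{-7/2}+pL^2/n)$. By the Frisch–Waugh theorem, $\mathit{EG}(0,n]=\mathsf N/(\hat\varsigma\sqrt{\mathsf D})$, where

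$$
\hat\varsigma^2=\frac{n\,\hat a^\top\hat R\hat a-\mathsf N^2/\mathsf D}{n-2p-2}=\varsigma^2+O(L^{-6}).
$$

Since $\|X\|_1^2\ge1/L$, the $t$-ratio equals $\Theta/\|X\|_1+O(1/L)$, as claimed. ∎

### A.3. Proofs of the Approximation and the Main Theorem

*Proof of Proposition 3.1.* Let $\chi_T=T^{1/\kappa}$, or $\chi_T=(\log T)^2$ under exponential moments. Uniformly in $n\ge m_T^*$, we have $\chi_T\log T=o(n^{2/7})$ and $\log T=o(n^{\gamma/14})$. We verify the conditions of Lemma A.6 for the data $z_{t_1+t}-z_{t_1}$ and the path $w=W_I$.

*Condition (a).* A window with length in $[h,2h]$ lies in one of the intervals $[ih,(i+4)h]$. Apply Lemma A.1 to these intervals for all dyadic $h\in[1,T]$. By Borel–Cantelli, almost surely for large $T$, every $W_I$ with $I\subset[0,T]$ and $|I|\ge1$ is $C\log T$-regular.

*Condition (b).* The partial sums of $\eta_t$ can be coupled with a Brownian motion with almost sure error $O(t^{1/\kappa})$ (Einmahl, 1989). Under exponential moments the error is $O(\log t)$ (Zaitsev, 1998).

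The Beveridge–Nelson remainder of $\xi_t$ is a linear process with summable coefficients (Phillips and Solo, 1992). It inherits the moment condition, so it is $o(\chi_t)$ almost surely. Thus $\max_{t\le T}|z_t-z_0-W(t)|=O(\chi_T)$. The error in (b) is $o(n^{-3/14})=o(L^{-6})$.

*Condition (c).* Almost surely, $\max_{|t|\le T}|\eta_t|\le\chi_T$ for large $T$. Truncating the $\eta_t$ at $\chi_T$ changes the expectation of $\eta_t\eta_{t-h}^\top$ by $O(T^{-1/2})$. For each $h$, the truncated products split into two families, each consisting of independent variables. They are bounded by $\chi_T^2$ and have bounded variances.

Apply Bernstein's inequality, a union bound over the $O(T^3)$ choices of lag and interval, and Borel–Cantelli. Almost surely for large $T$,

$$
\frac1n\Big\|\sum_{t\in J}\big(\eta_t\eta_{t-h}^\top-E\eta_t\eta_{t-h}^\top\big)\Big\|\le C\Big(\sqrt{\frac{\log T}n}+\frac{\chi_T^2\log T}n\Big)\le Cn^{-3/7}
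$$

for all $n\in[m_T^*,T]$, all intervals $J$ of length at most $n$, and all $h$, provided the indices lie in $[-T,T]$.

Multiply by the summable coefficients $\Phi_j$, $j\le T$. The omitted coefficients contribute $O(T^{-3/4})$ to each $\xi_t$, because $|\eta_t|=O(|t|^{1/4})$ and $\sum_jj\|\Phi_j\|<\infty$. They therefore contribute $O(T^{-1/2})$ to the sample moments. The error in (c) is $O(n^{-3/7})$. This is $o(\delta)$, since $(p+1)L^6\le Cn^{17/42}$. ∎

*Proof of Theorem 3.1.* We treat the Brownian problem first and then transfer the result to the data.

*Step 1. The Brownian supremum.* We claim that, if $S,x\to\infty$ and $SH\Psi(x)\to\lambda\in(0,\infty)$, then

$$
P\Big(\sup_{1\le t\le e^S}Z(t)<x\Big)\to e^{-\lambda}. \tag{A.16}
$$

Put $J=\lceil x\rceil$ and $J'=\lceil\sqrt x\rceil$. Decompose according to the dyadic interval containing the first crossing, and rescale that interval to $(1,2]$. For $j\in\{J,J'\}$ and $x'=x+o(1/x)$, Lemma A.5 gives

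$$
P\Big(\sup_{1\le t\le2^j}Z(t)\ge x'\Big)\sim jH\log2\;\Psi(x). \tag{A.17}
$$

Let $s_i=2^{i(J+J')}$. Divide $[1,e^S]$ into gaps $[s_i,2^{J'}s_i]$, blocks $[2^{J'}s_i,s_{i+1}]$, and one incomplete piece. The number of blocks is asymptotic to $S/(J\log2)$. By (A.17), a crossing in a gap or in the incomplete piece has probability $o(1)$.

On block $i$, define $Z_i(t)=-\mathcal Q(2s_i,2s_i+t)$. This process has the law of $Z$ on the block. It depends only on increments over $[2s_i,2s_{i+1}]$, so the $Z_i$ are independent.

By Lemma A.1, all the paths $W_{[0,t]}$ with $1\le t\le2e^S$ are $C_0x^2$-regular, except with probability $O(Se^{-x^2})=o(1)$. On this event, for $t$ in block $i$, the paths $W_{[0,t]}$ and $W_{[2s_i,2s_i+t]}$ are within $Cx2^{-J'/3}$ of each other. Lemma A.2 gives $|Z_i(t)-Z(t)|\le Cx^92^{-J'/3}=o(1/x)$. Independence and (A.17) now prove (A.16).

*Step 2. Transfer to the data.* Apply Proposition 3.1 to the windows $(0,n]$, taking $T=n$. Between integers, use Lemma A.2 and the regularity established under condition (a). This gives

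$$
\sup_{t\ge1}\ t^{\gamma/14}\,\big|\mathit{EG}(0,\lfloor t\rfloor]+Z(t)\big|<\infty\quad\text{almost surely}, \tag{A.18}
$$

uniformly over admissible lags. The finitely many short windows contribute only finitely many finite values of $\mathit{EG}$. Part (i) follows from (A.18), scaling and the continuity of $Z$.

For part (ii), let $S=\log(1/r_0)$ and $x=(b_T+s)/a_T$. A direct calculation gives $SH\Psi(x)\to e^{-s}$. Put $m=\lfloor r_0T\rfloor$, and split $[m,T]$ at $m'=me^{\sqrt S}$.

On $[m,m']$, (A.16) and (A.18) bound the maximum of $-\mathit{EG}$ by $a_T/\sqrt2+O_p(1)$. This is below $x$ with probability tending to one.

On $[m',T]$, the approximation error is $O_p(e^{-\gamma\sqrt S/14})=o_p(1/x)$, and $\log(T/m')\sim S$. By scaling and (A.16), $P(-\mathit{FIEG}(r_0)\le x)\to\exp(-e^{-s})$. ∎

## Appendix B. Proofs for the Multiscale Statistics and the Detection Thresholds

*Proof of Theorem 3.2.* Let $\pi_j=\pi^\bullet(2^{-j})$. Each window with length in $(2^{-j-1},2^{-j}]$ lies in one of a family of intervals of length $2^{1-j}$. The family needs $O(2^j)$ members for $G$ and one member for $F$ or $B$. Put $N_j=2^j$ or $N_j=1$ accordingly. For $y\ge1$, Lemma A.3 gives

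$$
P(\mathcal M^\bullet<-y)\le Ce^{-y^2/2}\sum_{j\ge0}N_je^{-\pi_j^2/2}(\pi_j+y)^Ce^{-y\pi_j}.
$$

For $G$, we have $N_je^{-\pi_j^2/2}=1$ and $\pi_j\asymp\sqrt j$. For $F$ and $B$, we have $N_je^{-\pi_j^2/2}=1/(1+j\log2)$ and $\pi_j\asymp\sqrt{\log j}$. In both cases the series is at most $Cy^C$. Hence $\mathcal M^\bullet$ is almost surely finite.

By Proposition 3.1, replacing $\mathit{EG}$ by $\mathcal Q$ changes $\mathit{MEG}^\bullet$ by $o_p(1)$. After scaling, the resulting minimum runs over windows of one Brownian motion on $[0,1]$, with endpoints in $T^{-1}\mathbb Z$ and length at least $m_T/T$. This minimum is never below $\mathcal M^\bullet$. It converges to $\mathcal M^\bullet$ almost surely, because every fixed window is a limit of such windows and $\mathcal Q+\pi^\bullet$ is continuous. ∎

*Proof of Theorem 3.3.*

*Part (i), finite $c$.* We show that

$$
\mathit{EG}(I)=-\{1+o_p(1)\}\sqrt{c/2}. \tag{B.1}
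$$

Both claims follow from this, the second because $b_T/a_T\le\{1+o(1)\}\sqrt{2\log\log T}$.

By stationarity and invariance, take $I=(0,n]$ and $z_0=0$. After the triangular standardization preceding Lemma A.6, the model on $I$ reads

$$
\Delta z_t=\xi_t-(1-e^{-c/n})\,\alpha u^\top z_{t-1}.
$$

Here $\xi_t$ denotes the transformed linear process, $u$ is a fixed unit vector with $u_D>0$, and $\alpha=e_D/u_D$. With $z_t^0=\sum_{s=1}^t\xi_s$, summation by parts gives

$$
z_t=z_t^0-\alpha\int_0^t\frac cn\,e^{-c(t-r)/n}\,u^\top z^0_{\lfloor r\rfloor}\,dr. \tag{B.2}
$$

The solution $w$ of (A.4) with $\theta=c$ and $\mu=0$ is obtained by applying the same filter to a Brownian motion and rescaling time. The kernel has mass at most one. The coupling used for Proposition 3.1, with $T=n$, therefore gives condition (b) of Lemma A.6.

Condition (a) follows from Lemma A.4, since $c=o(L)$. By (B.2), $\max_t|\Delta z_t-\xi_t|=O_p(c/\sqrt n)$. This changes the moments in (c) by $O_p(c/\sqrt n)=o_p(\delta)$. All three conditions thus hold with probability tending to one, and Lemmas A.6 and A.4 give (B.1).

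*Part (i), $c=\infty$.* The regression on $I$ is now a cointegrating regression. The coefficients of $x_t$ are estimated at rate $n$, and those of the deterministic terms, rescaled to the window, at rate $\sqrt n$ (Park and Phillips, 1988). Hence $\sum_{t\in I}(\hat\varepsilon_t-\xi_{\varepsilon,t})^2=O_p(1)$. Together with the proof of condition (c), this shows that the sample autocovariances of $\hat\varepsilon_t$ up to lag $p+1$ are uniformly within $O_p(n^{-3/7})$ of the autocovariances of $\xi_{\varepsilon,t}$.

The ADF regression is a reparameterized autoregression of order $p+1$ in levels. Apply Step 2 of Lemma A.6 to the levels. It shows that $\hat\phi=-\sum_{j\ge0}\hat a_j$ converges to a negative constant and that its standard error is $O_p(\sqrt{(p+1)/n})=O_p(n^{-1/3})$. So $\mathit{EG}(I)\le-n^{1/4}$ with probability tending to one. Since $n^{1/4}/\sqrt{\log T}\to\infty$, both claims follow.

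*Part (ii).* Take $\varepsilon_0=0$. The regressors are independent of $\varepsilon$ and have the same law under every hypothesis, so they can be ignored.

We first prove a general bound. Let $I_1,\dots,I_J$ be disjoint windows, with $J\to\infty$. Let $P_j$ have an episode on $I_j$ with root $1-\delta_j$. Suppose that

$$
\max_j\delta_j\to0,\qquad\delta_j|I_j|\le c\le(4-\epsilon/2)\log J.
$$

The likelihood ratio $\Lambda_j=dP_j/dP_0$ depends only on the increments in $I_j$. The $\Lambda_j$ are therefore independent under the null law $P_0$.

Let $t_j$ be the left endpoint of $I_j$, and put $A_j=\delta_j^2\sum_{t\in I_j}(\varepsilon_{t-1}-\varepsilon_{t_j})^2$. Under $P_j$, the variable $\log\Lambda_j-A_j/2$ is a sum of martingale differences with variance $E_jA_j\le c/(2-\delta_j)$. The filter $\delta_j(1-\delta_j)^i$, $i\ge0$, has total mass one. Hence $A_j$ is a Gaussian quadratic form with eigenvalues at most one, and $\operatorname{Var}_jA_j\le2E_jA_j$. Chebyshev's inequality gives

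$$
\max_jP_j\big(\Lambda_j>J^{1-\epsilon/16}\big)\to0.
$$

Under $P_0$, the average $J^{-1}\sum_j\Lambda_j1\{\Lambda_j\le J^{1-\epsilon/16}\}$ thus has mean tending to one and variance at most $J^{-\epsilon/16}$. It follows that $J^{-1}\sum_j\Lambda_j\to1$ in $L^1(P_0)$. The average power of any test against $P_1,\dots,P_J$ exceeds its size by at most $o(1)$.

For the first class, take $J=\lfloor T/n\rfloor$ disjoint windows of length $n$.

For the second class, let $\ell=\lceil\log T\rceil$ and $n_j=\lceil T^{9/10}\rceil\ell^j$. Let $J$ be the last index with $n_J\le T$, so that $\log J\sim\log\log T$. Apply the general bound with $I_j=(n_{j-1},n_j]$ and $1-\delta_j=e^{-c/n_j}$.

Let $\tilde P_j$ have an episode of strength $c$ on all of $(0,n_j]$. For $t\le n_j$, the conditional means of $\Delta\varepsilon_t$ under $P_j$ and $\tilde P_j$ differ by $\delta_j\varepsilon_{(t-1)\wedge n_{j-1}}$, and afterwards they agree. Therefore

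$$
\mathrm{KL}(P_j\,\|\,\tilde P_j)\le\tfrac12\delta_j^2n_jn_{j-1}\le\frac{c^2}{2\ell}\to0 .
$$

Pinsker's inequality transfers the power bound to the laws $\tilde P_j$.

*Part (iii).* Compare the data with the null path generated by the same $\xi_t$. By (B.2), the two differ by $O_p(\sqrt n)$ uniformly in time. The sum of squared differences of their increments is $O_p(c^2)$.

On windows of length at least $\lfloor r_0T\rfloor$, the errors in conditions (b) and (c) of Lemma A.6 therefore increase by $O_p(T^{-1/12})$ and $O_p(c/\sqrt T)$, respectively. Both are negligible relative to the tolerances in that lemma. Hence $\mathit{EG}-\mathcal Q\to0$ in probability, uniformly over these windows, where $\mathcal Q$ is built from the null Brownian motion. The three trimmed infima retain their null limits. ∎
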